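# EXACT MESHES AND ORDER BARRIERS FOR THE FEM APPROXIMATION OF STATE-CONSTRAINED SPARSE CONTROL OF THE POISSON EQUATION IN A FINITE-DIMENSIONAL CONTROL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the finite element error of a sparse optimal control with finitely many components must be as large as the error of the state. We consider the Poisson equation on a convex polygon, linear elements, linearly independent Hölder continuous actuators and finitely many pointwise state constraints. Under a sign condition on second derivatives, we construct quasi-uniform meshes of arbitrarily small size on which the discrete and continuous optimal controls coincide. Such meshes exist for every sharp minimizer and, under Slater's condition, for an open dense set of desired states in $L^2$. They depend on the data, and so do their regularity constants. In contrast, if the state bounds are positive, every family of actuators has desired states for which the control error is at least $c/N$ on every triangulation with $N$ elements. For one actuator, analytic data and a nonzero optimal control with no active constraint, we determine the best attainable error: it is of order $h^2$, of order $h^4$, or zero.

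**Key words.** Optimal control, sparsity, pointwise state constraints, finite element method, mesh design, lower error bounds.

**AMS subject classifications.** 49M25, 49K20, 65N30, 65N50.

## 1. Introduction

In many control problems the sources are fixed in advance and only their intensities can be chosen. A 1-norm penalty then selects a few sources, while bounds on the state protect some distinguished points of the domain. The solution is a vector, and it depends on the state equation only through finitely many numbers.

For such problems Merino and Nenjer [14] proved that linear finite elements approximate the optimal control with order $h^2|\log h|$. The case without sparsity had been treated in [15]. The order is called optimal in [14] because it agrees with the pointwise order of the state. However, a mesh has about $h^{-2}$ free parameters, and the dimension of the control is fixed. In this paper we ask: *how accurate can the control be on the best quasi-uniform mesh?*

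Known lower bounds do not settle this. The logarithm in the maximum norm estimate is necessary on particular meshes [1, 4, 11, 12], which concerns the worst case. In one dimension, Galerkin solutions of $-y''=f$ are exact at the nodes [19], because the Green's functions belong to the discrete space. This mechanism is absent in the plane. Node relocation [7, 9] and goal-oriented refinement [3] aim at reducing an error or its estimate, and the optimal grids of [8] give very high accuracy at selected points for special difference schemes. We know of no result that makes the control error vanish for standard planar finite elements.

We show that, for the Poisson equation on a convex polygon, it can often be made to vanish. A sufficient condition is that certain products of second derivatives of states and adjoint states change sign. Exact meshes exist whenever the optimal control is a sharp minimizer and, under Slater's condition, for generic desired states. For generic actuators and a fixed nonzero Hölder continuous desired state, one mesh reproduces the entire optimization problem, for all penalty parameters and bounds at once. Under a rank condition at the active points, the exact meshes are uniform refinements of coarse meshes that converge to a fixed one.

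Counting parameters is not enough to obtain these results. For positive state bounds we exhibit desired states for which no triangulation whatsoever gives an order better than two.

Our strategy is to reduce exactness to finitely many equations and to solve them by Brouwer's theorem, with the vertices of a coarse mesh as unknowns. A degree argument was used in a similar spirit for exact quadrature in [5]. We steer the error with two effects usually regarded as defects: the large error on flat triangles [2], and the logarithm generated by an irregular vertex [1, 4, 12]. The results are existence theorems, not an algorithm, since the meshes are built from the continuous solution.

Section 2 introduces the problem, and Section 3 states the main results. Section 4 reformulates exactness as a system of equations. Section 5 analyzes the error on uniformly refined meshes, and Section 6 constructs the exact meshes. Section 7 treats the lower bounds.

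## 2. The control problem and its optimality system

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $X=H^2(\Omega)\cap H^1_0(\Omega)$. The following is assumed throughout.

*Hypothesis 2.1.* The domain $\Omega\subset\mathbb R^2$ is a convex polygon and $x_1,\dots,x_\ell\in\Omega$ are distinct. The actuators $e_1,\dots,e_M\in C^{0,\gamma}(\bar\Omega)$, $0<\gamma<1$, are linearly independent. Moreover $y_d\in L^2(\Omega)$, $\alpha\ge0$, $\beta>0$, $u_a<0<u_b$, and the problem (P) below is feasible.

Let $G:L^2(\Omega)\to X$ be the inverse of $-\Delta$, let $g_j$ be the Green's function with pole $x_j$, and let $\Omega'=\Omega\setminus\{x_1,\dots,x_\ell\}$. The states $y_i=Ge_i$ belong to $X\cap C^{2,\gamma}_{\rm loc}(\Omega)$. With $Su=\sum_iu_iy_i$, the problem reads

$$
\text{(P)}\qquad
\begin{cases}
\displaystyle\min_{u\in\mathbb R^M}\ f(u)=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2|u|^2+\beta|u|_1,\\
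u_a\le u\le u_b,\qquad Su(x_j)\le b_j\quad(j=1,\dots,\ell).
\end{cases}
$$

It has a unique solution $\bar u$, with state $\bar y=S\bar u$. We call $\bar u$ *sharp* if $f(u)\ge f(\bar u)+c|u-\bar u|$ for some $c>0$ and all feasible $u$. *Slater's condition* means that some $u$ in the box satisfies all state constraints strictly.

Let $J$ be the set of active state constraints. Let $\psi_i(s)=\beta|s|$ on $[u_{a,i},u_{b,i}]$ and $\psi_i=+\infty$ elsewhere. The problem is convex with polyhedral constraints, so optimality is equivalent to feasibility together with the existence of a multiplier $\nu\ge0$, vanishing outside $J$, such that

$$
\zeta_i:=-(\bar y-y_d,y_i)-\alpha\bar u_i-\sum_j\nu_jy_i(x_j)\in\partial\psi_i(\bar u_i),\qquad i=1,\dots,M. \tag{2.1}
$$

Given $\nu$, we define the adjoint state $\bar p=G(\bar y-y_d)+\sum_j\nu_jg_j$, the index set $F=\{i:\zeta_i\notin\operatorname{int}\partial\psi_i(\bar u_i)\}$, and

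$$
\mathcal D=\{d\in\mathbb R^M:\ d_i=0\text{ for }i\notin F,\ \ Sd(x_j)=0\text{ if }\nu_j>0\},\qquad W=\mathcal D\times\mathbb R^J .
$$

For $w=(d,\mu)\in W$ and a unit vector $t$, put $q_w=GSd+\sum_j\mu_jg_j$ and

$$
\Phi_w(x,t)=\partial_t^2(Sd)\,\partial_t^2\bar p+\partial_t^2\bar y\,\partial_t^2q_w,\qquad
H_j(w)=\nu_j\nabla^2(Sd)(x_j)+\mu_j\nabla^2\bar y(x_j). \tag{2.2}
$$

We shall use a sign condition and a rank condition.

**(S)** For every $w\ne0$ there is a $t$ such that $\Phi_w(\cdot,t)>0$ on a set of positive measure.

**(R)** If $H_j(w)=0$ for all $j\in J$, then $w=0$.

Since $\Phi_{-w}=-\Phi_w$, condition (S) says that each $\Phi_w$ with $w\neq0$ changes sign.

*Remark 2.2.* Condition (R) is a sparsity requirement. Assume strict complementarity, so that $\nu_j>0$ on $J$ and $F$ consists of the $s$ nonzero components of $\bar u$ that are not at a bound. Assume also that the vectors $(y_i(x_j))_{i\in F}$, $j\in J$, are independent. Then $\dim W=s$, and (R) forces $s\le3|J|$.

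Conversely, let $s\le3|J|$ and $b_j\neq0$ for some $j\in J$. With $\bar u,\nu,\mathcal D$ fixed, (R) then excludes only a proper algebraic set of values of the Hessians $\nabla^2y_i(x_j)$. Indeed, $\bar u\notin\mathcal D$ and $\dim\mathcal D\le2|J|$. So there are values for which every $\nabla^2\bar y(x_j)$ is the identity and $\mathcal D$ is mapped injectively to tuples of trace-free matrices.

## 3. Finite element approximation and main results

### 3.1. Discrete states

A conforming triangulation $\mathcal T$ of $\Omega$ with maximal diameter $h$ is *$\sigma$-regular* if each triangle contains a disc of diameter $h/\sigma$. This is the usual combination of shape regularity and quasi-uniformity. A *regular sequence* $(\mathcal T_n)_{n\ge n_0}$ consists of $\sigma$-regular meshes, with one $\sigma$, whose sizes satisfy $h\asymp1/n$.

Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions. We denote nodal interpolation by $I_h$, the Ritz projection by $R$, and the error by $Ev=v-Rv$. We use the following known estimates; see [6] for (3.1) and [17, 18] for the others.

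**PROPOSITION 3.1.** *On $\sigma$-regular meshes with $h\le 1/2$,*

$$
\|Ev\|+h\|\nabla Ev\|+h\|Ev\|_{L^\infty}\le Ch^2\|v\|_{H^2}\quad(v\in X), \tag{3.1}
$$

$$
|Ey_i(x_j)|\le Ch^2|\log h|. \tag{3.2}
$$

*There is also $k_0=k_0(\sigma)$ with the following property. Let $B_d\subset\Omega$ be a disc of radius $d\ge k_0h$. Let $\chi$ be continuous and piecewise affine there, and discrete harmonic, meaning that $(\nabla\chi,\nabla\varphi)=0$ for all $\varphi\in Y_h$ supported in $B_d$. Then*

$$
\|\chi\|_{L^\infty(B_{d/2})}+d\|\nabla\chi\|_{L^\infty(B_{d/2})}\le Cd^{-1}\|\chi\|_{L^2(B_d)}. \tag{3.3}
$$

For a coarse triangulation $\mathcal M$, we denote by $\mathcal M_n$ the mesh obtained by dividing each triangle uniformly into $n^2$ congruent ones.

### 3.2. The discrete control problem

Problem $(\mathrm P^h)$, with cost $f_h$, arises from (P) on replacing $S$ by $RS$. It is strictly convex on sufficiently fine $\sigma$-regular meshes. A mesh is *exact* if $\bar u$ is the unique solution of $(\mathrm P^h)$. We say that (P) *admits exact meshes* if there is a regular sequence of exact meshes.

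**THEOREM 3.2.** *If* (S) *holds for some multiplier $\nu$, then* (P) *admits exact meshes.*

**THEOREM 3.3.**

*(i) For every $u\in\mathbb R^M$ there is a regular sequence on which $RSu(x_j)=Su(x_j)$ for all $j$. If $\bar u$ is sharp, then* (P) *admits exact meshes.*

*(ii) Assume Slater's condition and fix all data except $y_d$. Then* (P) *admits exact meshes for all $y_d$ in an open dense set $\mathcal G\subset L^2(\Omega)$. Moreover, $\mathcal G\cap C(\bar\Omega)$ is dense in $C(\bar\Omega)$.*

*(iii) Fix the points $x_j$ and $0\ne y_d\in C^{0,\gamma}(\bar\Omega)$. For all actuators in a subset of $C^{0,\gamma}(\bar\Omega)^M$ that is open and dense for the maximum norm, there is a regular sequence on which*

$$
(Ry_i,Ry_k)=(y_i,y_k),\qquad (Ry_i,y_d)=(y_i,y_d),\qquad Ry_i(x_j)=y_i(x_j)
$$

*for all $i,k,j$. On these meshes $(\mathrm P^h)$ and* (P) *are the same problem, for all $\alpha,\beta,b,u_a,u_b$.*

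Part (i) covers the strongly penalized regime. If the feasible set has a unique element of least 1-norm, that element is a sharp minimizer of $|\cdot|_1$ by polyhedrality. Hence it is a sharp minimizer of $f$ for all large $\beta$; compare [13].

**THEOREM 3.4.** *Let* (R) *hold for some multiplier. Let $\mathcal M$ be a coarse mesh in which each active point is the centre of a regular hexagon formed by six triangles of $\mathcal M$. Assume that these closed hexagons are disjoint and lie in $\Omega$. Then, for every large $n$, their corners can be moved by $O((\log n)^{-1/2})$ so that the resulting coarse mesh $\mathcal M'$ has an exact refinement $\mathcal M'_n$.*

The last two theorems show that exactness can fail.

**THEOREM 3.5.** *Let $b>0$ and fix all data except $y_d$. There is a desired state $y_d\in C^{0,\gamma}(\bar\Omega)$ and a constant $c>0$ such that, on every triangulation with $N$ elements, every solution $\bar u^h$ of $(\mathrm P^h)$ satisfies*

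$$
|\bar u-\bar u^h|\ge c/N .
$$

*For each $\sigma$, a bound $|\bar u-\bar u^h|\ge c'h^2$ with $c'>0$ holds on all $\sigma$-regular meshes, for all desired states in an $L^2$-neighbourhood of $y_d$ that depends on $\sigma$.*

In particular, the constant $\sigma$ in Theorem 3.3(ii) cannot be independent of $y_d$.

**THEOREM 3.6.** *Let $M=1$, let $e_1$ and $y_d$ be real analytic in $\Omega$, and suppose that $\bar u\ne0$ and no constraint is active. Then* (P) *admits exact meshes if and only if $y_d-2\bar y$ is not a multiple of $e_1$. If it is a nonzero multiple, then $|\bar u-\bar u^h|\asymp h^2$ along every regular sequence as $h\to0$. If $y_d=2\bar y$, then $|\bar u-\bar u^h|\asymp h^4$ along every regular sequence.*

Theorems 3.2–3.4 are proved in Section 6, and Theorems 3.5 and 3.6 in Section 7. For $M>1$ we do not claim that (S) is necessary.

## 4. Reformulation of exactness as a system of equations

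An *error system* is a finite-dimensional Euclidean space $W$, identified with its dual, together with linear maps $w\mapsto m_i(w)\in L^2(\Omega)$ and $w\mapsto\mu_{ij}(w)\in\mathbb R$. It defines a vector $\mathcal E_{\mathcal T}\in W$ by

$$
\mathcal E_{\mathcal T}\cdot w=\sum_i\Big[(Ey_i,m_i(w))+\sum_j\mu_{ij}(w)\,Ey_i(x_j)\Big].
$$

We associate with it

$$
q_i(w)=Gm_i(w)+\sum_j\mu_{ij}(w)g_j,\qquad
\Phi_w(x,t)=\sum_i\partial_t^2y_i\,\partial_t^2q_i(w),\qquad
H_j(w)=\sum_i\mu_{ij}(w)\nabla^2y_i(x_j).
$$

Thus (S) makes sense for any error system.

A *residual* of the system is a vector $\mathcal R_{\mathcal T}\in W$, defined for each $\sigma$ on all sufficiently fine $\sigma$-regular meshes, with two properties. It depends continuously on the node positions for fixed connectivity, and $\mathcal R_{\mathcal T}=\mathcal E_{\mathcal T}+o(h^2)$ uniformly for fixed $\sigma$.

The objects (2.2) come from the system

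$$
W=\mathcal D\times\mathbb R^J,\qquad m_i(d,\mu)=d_i(\bar y-y_d)+\bar u_iSd,\qquad \mu_{ij}(d,\mu)=d_i\nu_j+\bar u_i\mu_j, \tag{4.1}
$$

where $\mu_j=0$ for $j\notin J$.

**LEMMA 4.1.** *The system* (4.1) *has a residual such that, for each $\sigma$, every sufficiently fine $\sigma$-regular mesh with $\mathcal R_{\mathcal T}=0$ is exact.*

*Proof.* Define $\zeta^h$ by (2.1) with $R\bar y$ and $Ry_i$ in place of $\bar y$ and $y_i$, keeping $\bar u$ and $\nu$. Then

$$
\zeta_i^h-\zeta_i=(Ey_i,\bar y-y_d)+(E\bar y,y_i)-(E\bar y,Ey_i)+\sum_j\nu_jEy_i(x_j). \tag{4.2}
$$

Choose a maximal set $J_0\subset\{j:\nu_j>0\}$ for which the vectors $z_j=(y_i(x_j))_{i\in F}$ are independent. Their orthogonal complement in $\mathbb R^F$ is $\mathcal D$. For small $h$, the vectors $z_j^h=(Ry_i(x_j))_{i\in F}$, $j\in J_0$, are independent too. Let $\Pi^h$ project $\mathbb R^F$ orthogonally onto their complement.

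By (3.2), $|\Pi^hd-d|\le Ch^2|\log h||d|$ for $d\in\mathcal D$. Hence $\Pi^h\mathcal D$ is the whole range of $\Pi^h$. Set

$$
\mathcal R_{\mathcal T}\cdot(d,\mu)=\Pi^hd\cdot(\zeta^h-\zeta)+\sum_{j\in J}\mu_jE\bar y(x_j).
$$

This is continuous in the nodes, and $\mathcal R_{\mathcal T}-\mathcal E_{\mathcal T}=O(h^4|\log h|^2)$ by (4.2).

Suppose that $\mathcal R_{\mathcal T}=0$. The constraints in $J$ are then exactly active at $\bar u$ in $(\mathrm P^h)$, and the other state constraints remain inactive for small $h$. Moreover,

$$
(\zeta_i^h-\zeta_i)_{i\in F}=\sum_{j\in J_0}\tau_jz_j^h,\qquad\tau=O(h^2|\log h|).
$$

The vector $\nu+\tau$ is nonnegative for small $h$. With it as multiplier, the discrete version of the quantity in (2.1) equals $\zeta_i$ for $i\in F$. For $i\notin F$ it is close to $\zeta_i\in\operatorname{int}\partial\psi_i(\bar u_i)$. Hence $\bar u$ satisfies the discrete optimality system. ∎

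The next lemma shows that point values never obstruct (S) by themselves.

**LEMMA 4.2.** *Let $0\neq y\in X\cap C^2(\Omega)$ and $q=\sum_j\mu_jg_j$ with $\mu\ne0$. Then $\partial_t^2y\,\partial_t^2q>0$ on an open set for some $t$.*

*Proof.* The function $q$ is harmonic and unbounded on the connected set $\Omega'$. So $\nabla^2q\neq0$ on a dense subset, and there is a point $\xi$ with $\nabla^2q(\xi)\ne0$ and $\Delta y(\xi)\ne0$.

Since $\nabla^2q(\xi)$ is trace-free, $t\mapsto\partial_t^2q(\xi)$ changes sign at two orthogonal directions. The values of $\partial_t^2y(\xi)$ in these directions add up to $\Delta y(\xi)$, so one of them is nonzero. Near that direction the product takes both signs. Continuity in $x$ finishes the proof. ∎

## 5. Derivation of the error on uniformly refined meshes

A *compact family* $\mathfrak M$ is a set of coarse triangulations with common connectivity whose vertex positions form a compact set. The meshes $\mathcal M_n$, $\mathcal M\in\mathfrak M$, are $\sigma$-regular with a common $\sigma$. All estimates in this section refer to $\mathcal M_n$ and are uniform on $\mathfrak M$.

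Lemmas 5.1 and 5.2 are variants of known facts; see [16, 4] and the account of Andreev's argument in [12]. We prove them with the regularity and uniformity needed here.

For a symmetric matrix $H$, let $p_H(x)=\frac12x^\top Hx$. For a triangle $T$ with affine interpolation operator $I_T$, put

$$
Q_T(H,H')=\frac1{|T|}\int_T\nabla(p_H-I_Tp_H)\cdot\nabla(p_{H'}-I_Tp_{H'}),\qquad
a_{\mathcal M}(v,z)=\sum_{T\in\mathcal M}\int_TQ_T(\nabla^2v,\nabla^2z).
$$

The form $Q_T$ is invariant under translations and point reflections of $T$, and it scales quadratically under dilations.

**LEMMA 5.1.** *For $v,z\in X$ we have $n^2(Ev,-\Delta z)\to a_{\mathcal M}(v,z)$.*

*Proof.* Let $N_n(v)=\sup_{0\ne\chi\in Y_h}(\nabla(v-I_hv),\nabla\chi)/\|\nabla\chi\|$. For $v\in X$ this equals $\|\nabla(Rv-I_hv)\|$. Since $(Ev,-\Delta z)=(\nabla Ev,\nabla Ez)$, it suffices to show, for $v,z\in H^2(\Omega)$, that

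$$
nN_n(v)\to0,\qquad n^2(\nabla(v-I_hv),\nabla(z-I_hz))\to a_{\mathcal M}(v,z).
$$

These expressions are uniformly bounded in terms of $H^2$-norms, so we may assume $v,z\in C^3(\bar\Omega)$. Replacing $v$ locally by a quadratic Taylor polynomial changes $\nabla(v-I_hv)$ by $O(n^{-2})$. The second limit is therefore the convergence of Riemann sums.

For the first, let $t_1,t_2,t_3$ be the edge directions of a coarse triangle. The identity matrix is a combination $\sum_kc_kt_kt_k^\top$, so it suffices to estimate $\int\partial_{t_k}(v-I_hv)\,\partial_{t_k}\chi$ on that triangle.

Two fine triangles sharing an edge parallel to $t_k$ form a parallelogram on which $\partial_{t_k}\chi$ is constant. For a quadratic $p$, the function $p-I_hp$ is even about the centre of the parallelogram, so its derivative has integral zero there. The parallelograms thus contribute $O(n^{-2})\|\nabla\chi\|$. The unpaired triangles have total area $O(1/n)$ and contribute $O(n^{-3/2})\|\nabla\chi\|$. ∎

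Let $x_0$ be an interior vertex of $\mathcal M$, with coarse hat function $\varphi$. Define a symmetric matrix $\mathsf K$ by

$$
\mathsf K:H=(\nabla(p_H-I_{\mathcal M}p_H),\nabla\varphi).
$$

Take $x_0=0$ and write $\mathsf I$ for the identity matrix. Integration by parts and the cotangent formula for the stiffness matrix give

$$
\mathsf K=\sum_{T=\operatorname{conv}(0,a,a')}\left[\frac{\big(a'\cdot(a'-a)\big)\,aa^\top+\big(a\cdot(a-a')\big)\,a'a'^\top}{8|T|}-\frac{|T|}3\,\mathsf I\right]. \tag{5.1}
$$

In particular, $\mathsf K=0$ at the centre of a regular hexagon.

**LEMMA 5.2.** *Let $x_0\in\Omega$ be a vertex of every $\mathcal M\in\mathfrak M$, and let $y\in X$ be of class $C^{2,\gamma}$ near $x_0$. Then, for large $n$,*

$$
n^2Ey(x_0)=-\Gamma_n\,\mathsf K:\nabla^2y(x_0)+O(1),\qquad\Gamma_n\ge c\log n,
$$

*where $\Gamma_n$ depends on the mesh but not on $y$.*

*Proof.* Take $x_0=0$. Fix $r$ so that $\bar B_{2r}\subset\Omega$ contains no other coarse vertex and $y\in C^{2,\gamma}(\bar B_{2r})$. Let $\eta\in C_c^\infty(B_{2r})$ equal 1 on $B_r$. Let $p$ be the quadratic Taylor polynomial of $y$ at $0$, and $H=\nabla^2y(0)$. We split

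$$
y=(1-\eta)y+\eta(y-p)+\eta p .
$$

If $v\in X$ vanishes on $B_d$ with $k_0h\le d\le r$, then $Rv$ is discrete harmonic there. By (3.3) and (3.1),

$$
|Ev(0)|\le Cd^{-1}h^2\|v\|_{H^2}. \tag{5.2}
$$

This bounds the error of the first term by $Ch^2$.

Decompose the second term into pieces $(\eta(2^kx)-\eta(2^{k+1}x))(y-p)$, stopping at a scale comparable to $k_0h$. Each piece vanishes on $B_d$, $d=2^{-k-1}r$, and has $H^2$-norm at most $Cd^{1+\gamma}$. By (5.2) it contributes at most $Ch^2d^\gamma$. The remaining innermost piece has $H^2$-norm $O(h^{1+\gamma})$ and contributes $O(h^{2+\gamma})$ by (3.1). The sum is $O(h^2)$.

For the third term, consider the numbers $\int_T\nabla(p-I_Tp)\cdot\nabla\lambda_a$, where $\lambda_a$ is the barycentric coordinate of a corner $a$ of $T$. They are invariant under translations and point reflections of $(T,a)$, they scale quadratically, and their sum over the three corners is zero. At a fine node inside a coarse triangle, each type of corner occurs twice. At a fine node inside a coarse edge, each type occurs once on either side. Consequently,

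$$
(\nabla(p-I_hp),\nabla\chi)=n^{-2}(\mathsf K:H)\,\chi(0)\qquad\text{for }\chi\in Y_h\text{ supported in }B_r .
$$

Let $g^h\in Y_h$ satisfy $(\nabla g^h,\nabla\chi)=\chi(0)$ for all $\chi\in Y_h$. Since $(g^h,m)=RGm(0)$ for $m\in L^2(\Omega)$, estimate (3.1) gives $\|g^h\|\le C$. Hence

$$
R(\eta p)-I_h(\eta p)-n^{-2}(\mathsf K:H)\,g^h
$$

is discrete harmonic in $B_r$ and has $L^2$-norm $O(h^2)$. By (3.3), its value at $0$ is $O(h^2)$. This proves the expansion with $\Gamma_n=g^h(0)$.

Finally, $g^h(0)=\max_{\chi\neq0}\chi(0)^2/\|\nabla\chi\|^2$. The interpolant of $\log_+\big(r/\max\{|x|,1/n\}\big)$ has the value $\log(rn)$ at $0$ and energy $O(\log n)$. This gives the lower bound. ∎

**LEMMA 5.3.** *Suppose that all $\mathcal M\in\mathfrak M$ agree with a fixed coarse mesh $\mathcal M^0$ on the triangles meeting $B_{2r}(x_j)\subset\Omega$. Let $\eta_j\in C_c^\infty(B_r(x_j))$ equal 1 near $x_j$, and put $\tilde g_j=(1-\eta_j)g_j\in X$. If $E^0$ denotes the error on $\mathcal M^0_n$, then for $y\in X$*

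$$
(Ey-E^0y)(x_j)=(Ey-E^0y,-\Delta\tilde g_j)+o(n^{-2}).
$$

*Proof.* Take any sequence of meshes in $\mathfrak M$, with $n\to\infty$. The functions $\chi_n=n^2(Ey-E^0y)$ are piecewise affine and discrete harmonic in $B_{2r}(x_j)$, and they are bounded in $L^2$. By (3.3) they are bounded in $W^{1,\infty}(B_r(x_j))$. So every subsequence has a further subsequence converging uniformly on $B_r(x_j)$.

Testing with interpolants of smooth functions shows that each limit $\chi$ is harmonic. The function $-\Delta\tilde g_j=\delta_{x_j}+\Delta(\eta_jg_j)$ is compactly supported in $B_r(x_j)$, and $(\chi,-\Delta\tilde g_j)=\chi(x_j)$. The claim follows. ∎

## 6. Construction of exact meshes

### 6.1. Flat triangles

**PROPOSITION 6.1.** *If an error system satisfies* (S)*, then each of its residuals vanishes on some regular sequence.*

*Proof.* We may assume $W\ne\{0\}$. We regard $\Phi(\cdot,t)$ as a $W$-valued function in $L^1_{\rm loc}(\Omega')$. There is also a function $\omega\in L^1_{\rm loc}(\Omega')$ with $\sum_i|\nabla^2y_i||\nabla^2q_i(w)|\le\omega|w|$.

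*Step 1: choice of segments.* By (S) and compactness of the unit sphere, there are directions $t_1,\dots,t_K$ and vectors $V_k$ in the essential range of $\Phi(\cdot,t_k)$ such that

$$
\max_kV_k\cdot w>0\qquad\text{for all }|w|=1. \tag{6.1}
$$

This property survives small changes of the $V_k$.

For a segment $\Sigma$ parallel to $t$, let $T(\Sigma,\varepsilon)$ be the isosceles triangle with base $\Sigma$ and height $\varepsilon$, lying to the left of $t$. Consider a function in $L^1_{\rm loc}(\Omega')$. On almost every line parallel to $t$, and for every closed segment $\Sigma\subset\Omega'$ on it, the mean over $T(\Sigma,\varepsilon)$ converges as $\varepsilon\to0$ to the mean over $\Sigma$ with tent-shaped weight. This follows from Lebesgue's differentiation theorem, applied after a cutoff to the $L^1(\mathbb R)$-valued map that sends a line to the restriction of the function. For almost every point $\xi$, these weighted means tend to the value at $\xi$ when $\Sigma$ is centred at $\xi$ and shrinks.

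Choose distinct such points $\xi_k$ with $\Phi(\xi_k,t_k)$ close to $V_k$, and short segments $\Sigma_k$ of length $L_k$ around them. After changing the $V_k$ slightly, we have (6.1) and

$$
\operatorname{avg}_{T(\Sigma_k,\varepsilon)}\Phi(\cdot,t_k)\to V_k,\qquad
\operatorname{avg}_{T(\Sigma_k,\varepsilon)}\omega=O(1)\qquad(\varepsilon\to0). \tag{6.2}
$$

We take the segments so short that the closed equilateral triangles $T_k$ to their left are disjoint and lie in $\Omega'$.

By (6.1) and separation, the $V_k$ generate $W$ as a convex cone. Writing $-\sum_kV_k$ as a nonnegative combination gives a linear relation among the $V_k$ with positive coefficients. Adding a large multiple of it to a linear right inverse, we obtain affine functions $\lambda_k$ with

$$
\sum_k\lambda_k(w)V_k=w,\qquad\lambda_k(w)\ge1\qquad(|w|\le1). \tag{6.3}
$$

*Step 2: the coarse meshes.* Surround each $x_j$ by a small regular hexagon made of six equilateral triangles. Take the hexagons disjoint from each other, from the $T_k$ and from $\partial\Omega$. Complete these triangles and the $T_k$ to a triangulation $\mathcal M^0$ of $\Omega$. Since $\mathsf K=0$ at each $x_j$, Lemma 5.2 and (3.1) give

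$$
n^2|\mathcal E_{\mathcal M^0_n}|\le C_0 . \tag{6.4}
$$

For small $\varepsilon>0$ and $|w|\le1$, let $\varepsilon_k=\varepsilon L_k^5/(128\lambda_k(w))$. Obtain $\mathcal M(w)$ from $\mathcal M^0$ by dividing each $T_k$ into three triangles at the apex of $T(\Sigma_k,\varepsilon_k)$. For fixed $\varepsilon$, these meshes form a compact family.

Put $\tilde q_i(w')=Gm_i(w')+\sum_j\mu_{ij}(w')\tilde g_j\in X$, with the cutoffs of Lemma 5.3 supported well inside the hexagons. Lemmas 5.1 and 5.3 show that, uniformly in $w$,

$$
n^2\big(\mathcal E_{\mathcal M(w)_n}-\mathcal E_{\mathcal M^0_n}\big)\to A_\varepsilon(w),\qquad
A_\varepsilon(w)\cdot w'=\sum_i\big(a_{\mathcal M(w)}-a_{\mathcal M^0}\big)(y_i,\tilde q_i(w')). \tag{6.5}
$$

Only the triangles inside the $T_k$ contribute to $A_\varepsilon$, and there $\tilde q_i=q_i$.

*Step 3: the limit $\varepsilon\to0$.* Let $T$ have corners $(\pm L/2,0)$ and $(0,\delta)$. Then

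$$
\nabla I_Tp_H=\Big(0,\ \frac{H_{22}\delta}2-\frac{H_{11}L^2}{8\delta}\Big),
$$

and therefore, as $\delta\to0$ with $L$ fixed,

$$
|T|\,Q_T(H,H')=\frac{L^5}{128\,\delta}H_{11}H'_{11}+O(|H||H'|).
$$

The other two triangles in $T_k$ tend to nondegenerate ones and contribute $O(1)$. By (6.2) and (6.3), it follows that $\varepsilon A_\varepsilon(w)\to w$ uniformly on the unit ball.

Fix $\varepsilon$ so small that $|\varepsilon A_\varepsilon(w)-w|\le1/4$ and $\varepsilon C_0\le1/4$. By (6.4), (6.5) and the definition of a residual, for all large $n$ the continuous map

$$
w\mapsto w-\varepsilon n^2\mathcal R_{\mathcal M(w)_n}
$$

sends the closed unit ball into itself. At a fixed point $w_n$ the residual vanishes. Since $\varepsilon$ is fixed, $(\mathcal M(w_n)_n)$ is a regular sequence. ∎

*Proof of Theorem 3.2.* Combine Proposition 6.1 with Lemma 4.1. ∎

### 6.2. Sharp minimizers and generic data

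*Proof of Theorem 3.3(i).* For $u=0$, any regular sequence reproduces the point values. Otherwise take $W=\mathbb R^\ell$, $m_i=0$, $\mu_{ij}(\mu)=u_i\mu_j$ and $\mathcal R=\mathcal E$. Lemma 4.2 gives (S), and Proposition 6.1 gives the first assertion.

Apply it to a sharp minimizer $\bar u$. On the resulting meshes, $\bar u$ is feasible for $(\mathrm P^h)$ with the same active constraints. Suppose that it fails to be optimal for infinitely many $n$. Then there are unit vectors $d_n$, tangent to the box at $\bar u$, with $RSd_n(x_j)\le0$ for $j\in J$ and directional derivatives $f_h'(\bar u;d_n)\le0$. A limit point $d$ is a feasible direction for (P) with $f'(\bar u;d)\le0$. This contradicts sharpness. ∎

For the remaining parts we use a classical example. Let $\eta\in C_c^\infty(B_2)$ equal 1 on $B_1$. In coordinates $(s_1,s_2)$ whose first axis is $t$, let $\vartheta=\eta\,(s_1^2-s_2^2)$. The function $\sum_{k=1}^N4^{-k}\vartheta(2^k\cdot)$ has Laplacian bounded independently of $N$, while its derivative $\partial_t^2$ at the origin is $2N$.

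By rescaling such functions and placing them side by side with opposite signs, we obtain *spikes at $(\xi,t)$*. These are smooth functions $\phi_k$ whose supports shrink to $\xi$ and which satisfy

$$
\|\Delta\phi_k\|_{L^\infty}\to0,\qquad\max\partial_t^2\phi_k\to+\infty,\qquad\min\partial_t^2\phi_k\to-\infty .
$$

*Proof of Theorem 3.3(ii).* The control $\bar u$ depends continuously on the numbers $(y_d,y_i)$. So the set $\mathcal Z$ of desired states with $\bar u=0$ is closed. If $y_d\in\operatorname{int}\mathcal Z$, then $0$ remains optimal under all small linear perturbations of $f$. Hence it is sharp, and part (i) applies.

Let $\mathcal G_1$ consist of those $y_d\notin\mathcal Z$ for which (S) holds, for every multiplier, on the larger space $\mathbb R^M\times\mathbb R^\ell$, with $\Phi_w$ still given by (2.2). Theorem 3.2 applies on $\mathcal G_1$. We set $\mathcal G=\operatorname{int}\mathcal Z\cup\mathcal G_1$.

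*Openness.* Let $y_d^k\notin\mathcal G_1$ converge in $L^2$ to $y_d\notin\mathcal Z$. For large $k$ there are multipliers $\nu^k$ and unit vectors $w^k$ such that

$$
\Phi^k_{w^k}(\cdot,t)\le0\quad\text{almost everywhere, for every }t. \tag{6.6}
$$

Slater's condition bounds the $\nu^k$. Along a subsequence, $\nu^k$ tends to a multiplier for $y_d$ and $w^k\to w\neq0$. The functions in (6.6) converge in $L^1_{\rm loc}(\Omega')$, so $\Phi_w\le0$. Thus $y_d\notin\mathcal G_1$, and $\mathcal G_1$ is open.

*Density.* A continuous desired state outside $\operatorname{int}\mathcal Z$ can be moved out of $\mathcal Z$ by adding an arbitrarily small combination of the $y_i$. It can then be approximated uniformly by smooth functions outside $\mathcal Z$. So let $y_d\notin\mathcal Z$ be smooth.

Since $\nabla^2Sd\equiv0$ implies $d=0$, there are finitely many pairs $(\xi_m,t_m)$, with distinct $\xi_m\in\Omega'$, such that the numbers $\partial_{t_m}^2Sd(\xi_m)$ determine $d$. Let $\phi_k$ be the sum of spikes at these pairs. Then $y_d^k=y_d+\Delta\phi_k$ tends to $y_d$ uniformly.

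Suppose that $y_d^k\notin\mathcal G_1$ for infinitely many $k$. As above we obtain (6.6), with $w^k=(d^k,\mu^k)\to w=(d,\mu)$ and $\Phi_w\le0$. Lemma 4.2 shows that $d\ne0$. Choose $m$ with $\partial^2_{t_m}Sd(\xi_m)\ne0$. The adjoint state for $y_d^k$ is $\phi_k$ plus a function that is bounded in $C^2$ near $\xi_m$. Hence, near $\xi_m$,

$$
\Phi^k_{w^k}(\cdot,t_m)=\partial_{t_m}^2(Sd^k)\,\partial_{t_m}^2\phi_k+O(1).
$$

For large $k$ this is positive on an open set, which contradicts (6.6). ∎

*Proof of Theorem 3.3(iii).* Let $W$ consist of triples $w=(\Theta,c,\mu)$, with $\Theta$ a symmetric $M\times M$ matrix, $c\in\mathbb R^M$ and $\mu\in\mathbb R^{M\times\ell}$. Put $m_i(w)=2\sum_k\Theta_{ik}y_k+c_iy_d$ and $\mu_{ij}(w)=\mu_{ij}$. Then

$$
\mathcal R_{\mathcal T}\cdot w=\mathcal E_{\mathcal T}\cdot w-\sum_{i,k}\Theta_{ik}(Ey_i,Ey_k)
$$

is a residual, and it vanishes precisely when the asserted identities hold. By Proposition 6.1, it suffices to show that (S) holds for an open dense set of actuators. Openness follows by passing to the limit in (6.6), as before.

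For density, first perturb the actuators so that $y_1,\dots,y_M,y_d$ are linearly independent. Then $\nabla^2q_i(w)\equiv0$ on $\Omega'$ for all $i$ implies $w=0$. So there are finitely many triples $(i_m,\xi_m,t_m)$, with distinct $\xi_m\in\Omega'$, such that the numbers $\partial_{t_m}^2q_{i_m}(w)(\xi_m)$ determine $w$.

For each $m$, add a spike $\phi_{m,k}$ at $(\xi_m,t_m)$ to the state $y_{i_m}$. The corresponding actuators converge uniformly, and the states converge in $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$. By interior Schauder estimates, the perturbed functions $q_i^k$ converge in $C^2_{\rm loc}(\Omega')$.

If (6.6) held along a subsequence with $w^k\to w\neq0$, choose $m$ with $\partial_{t_m}^2q_{i_m}(w)(\xi_m)\ne0$. Near $\xi_m$ we would have

$$
\Phi^k_{w^k}(\cdot,t_m)=\partial_{t_m}^2\phi_{m,k}\,\partial_{t_m}^2q^k_{i_m}(w^k)+O(1),
$$

which is again a contradiction. ∎

### 6.3. Small displacements of a coarse mesh

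**LEMMA 6.2.** *For small symmetric matrices $\mathsf P$, the corners of a regular hexagon can be displaced continuously in $\mathsf P$, by $O(|\mathsf P|^{1/2})$, so that $\mathsf K=\mathsf P+O(|\mathsf P|^{3/2})$ at its centre.*

*Proof.* Take side length 1. For a triangle with legs $r_1,r_2$ and angle $\theta$ at the centre, the trace of the summand in (5.1) is

$$
\frac{2r_1r_2-(r_1^2+r_2^2)\cos\theta}{4\sin\theta}-\frac{r_1r_2\sin\theta}3 .
$$

For $\theta=\pi/3$ this equals $-(r_1-r_2)^2/(4\sqrt3)$. For $r_1=r_2=1$ it equals $\frac12\tan\frac\theta2-\frac13\sin\theta$, which vanishes at $\pi/3$ and has positive second derivative.

Hence stretching every second corner by the factor $1+s$ gives a negative trace of order $s^2$. Rotating every second corner by the angle $s$ gives a positive trace of order $s^2$. Both traces are strictly monotone for small $s\ge0$. In both cases the threefold symmetry makes $\mathsf K$ a multiple of $\mathsf I$. So $\mathsf K=\tau\mathsf I$ is attained by a displacement of size $O(|\tau|^{1/2})$ that is continuous in $\tau$.

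By (5.1), the derivative of $\mathsf K$ at the regular hexagon under the stretching $a\mapsto(1+s)a$ of one corner is $(\frac12\mathsf I-aa^\top)/(2\sqrt3)$. For two adjacent corners, these matrices form a basis of the trace-free matrices.

Given $\mathsf P$, first realize its trace part $\tau\mathsf I$. Then stretch these two corners by the coordinates $s=(s_1,s_2)$ of its trace-free part. Since $\mathsf K$ is smooth in the corners, the remainder is $O(|s|(|s|+|\tau|^{1/2}))$. ∎

*Proof of Theorem 3.4.* By Lemma 4.1 we may assume $W\ne\{0\}$. All sufficiently small displacements of the hexagon corners form a compact family. On it, the residual of Lemma 4.1 satisfies, by Lemma 5.2 and (3.1),

$$
n^2\mathcal R\cdot w=-\sum_{j\in J}\Gamma_{n,j}\,\mathsf K_j:H_j(w)+O(|w|).
$$

For a constant $\Lambda>0$ and $|w|\le1$, define $\mathcal M(w)$ by Lemma 6.2 with $\mathsf P_j=-\Lambda H_j(w)/\log n$. For large $n$,

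$$
-\mathsf K_j:H_j(w)\ge\frac{\Lambda|H_j(w)|^2}{2\log n}.
$$

By (R), it follows that $n^2\mathcal R_{\mathcal M(w)_n}\cdot w\ge c\Lambda-C$ on the unit sphere, with $c>0$ and $C$ independent of $\Lambda$. Fix $\Lambda>C/c$. By Brouwer's theorem, a continuous vector field pointing outward on the sphere vanishes somewhere in the ball. The corresponding mesh is exact by Lemma 4.1. ∎

## 7. Desired states without exact meshes

**LEMMA 7.1.** *Let $0\ne y\in X\cap C^2(\Omega)$. Then $\det\nabla^2y\not\equiv0$, and $\|\nabla Ey\|^2\ge c/N$ on every triangulation with $N$ elements. On sufficiently fine $\sigma$-regular meshes, also $\|Ey\|\ge ch^2$.*

*Proof.* Assume $\max y>0$. For small $\xi$, the function $y(x)-\xi\cdot x$ has an interior maximum, so $\nabla y(\Omega)$ contains a disc. By Sard's theorem, $\det\nabla^2y\neq0$ somewhere. On a small disc $B$ around such a point, $|\nabla y(x)-\nabla y(x')|\ge c|x-x'|$.

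For $A=T\cap B$ of positive area and any constant vector $\xi$,

$$
\int_A|\nabla y-\xi|^2\ge\frac1{2|A|}\int_A\int_A|\nabla y(x)-\nabla y(x')|^2\,dx\,dx'\ge c|A|^2 .
$$

Summation over $T$ and the Cauchy–Schwarz inequality give $\|\nabla Ey\|^2\ge c|B|^2/N$.

A fine $\sigma$-regular mesh has at least $ch^{-2}$ triangles in $B$. On each of them, Taylor's formula and scaling show that the $L^2$-distance of $y$ from affine functions is at least $ch^3$. This gives the last bound. ∎

Thus the state error remains of order $h^2$ on exact meshes whenever $\bar u\ne0$.

The obstruction appears in the derivative of the cost along rays. Put

$$
\Psi_h(u)=\frac d{ds}f_h(su)\Big|_{s=1}=\|RSu\|^2-(RSu,y_d)+\alpha|u|^2+\beta|u|_1 .
$$

If no constraint is active at $\bar u$, the corresponding continuous quantity vanishes at $\bar u$. Subtracting it and using $(E\bar y,-\Delta\bar y)=\|\nabla E\bar y\|^2$, we find, for every $\lambda\in\mathbb R$,

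$$
\Psi_h(\bar u)=\|E\bar y\|^2+\lambda\|\nabla E\bar y\|^2+(E\bar y,\ y_d-2\bar y+\lambda\Delta\bar y). \tag{7.1}
$$

*Proof of Theorem 3.5.* For large $\lambda>0$, the matrix

$$
\mathsf B_{ik}=(y_i,y_k)+\lambda(\nabla y_i,\nabla y_k)-\alpha\delta_{ik}
$$

is positive definite. Let $\mathsf B_{kk}$ be its largest diagonal entry. Let $u^*$ have $k$th component $\beta/\mathsf B_{kk}$ and all other components zero. Since $|\mathsf B_{ik}|\le\mathsf B_{kk}$, the vector $\mathsf Bu^*$ is a subgradient of $\beta|\cdot|_1$ at $u^*$. For large $\lambda$, no constraint is active at $u^*$, because $u^*\to0$ and $b>0$.

Fix such a $\lambda$ and set $y_d=2Su^*-\lambda\Delta Su^*$. Then (2.1) holds at $u^*$ with $\nu=0$ and $\zeta=\mathsf Bu^*$, so $\bar u=u^*$. The last term of (7.1) vanishes, and Lemma 7.1 gives $\Psi_h(\bar u)\ge c/N$.

On the other hand, $s\bar u^h$ is feasible for $(\mathrm P^h)$ when $0\le s\le1$, so $\Psi_h(\bar u^h)\le0$. Since $\|Ry_i\|\le C\|\nabla y_i\|$ on every mesh, $\Psi_h$ is Lipschitz on the box with a mesh-independent constant. Therefore $|\bar u-\bar u^h|\ge c/N$ with a new constant $c$.

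Finally fix $\sigma$, and consider a desired state at $L^2$-distance $\delta$ from $y_d$. For small $\delta$, its optimal control is within $C\delta$ of $u^*$, and no constraint is active. By (3.1) and Lemma 7.1, the second term of (7.1) is at least $ch^2$ and the third is at most $C\delta h^2$ in modulus. The same argument applies once $\delta$ is small. ∎

*Proof of Theorem 3.6.* Here $W=\mathbb R$. For $w=\bar u$ we have $\Phi_w=\partial_t^2\bar y\,\partial_t^2z$, where $z=G(2\bar y-y_d)$. Suppose that (S) fails, so that this product does not change sign.

On a polygon, $\int_\Omega\det\nabla^2y=0$ for every $y\in X$ [10, Section 2.2]. Together with Lemma 7.1, this yields a disc on which $\det\nabla^2\bar y<0$. At each point of the disc, $t\mapsto\partial_t^2\bar y$ changes sign at two independent directions, and $\partial_t^2z$ must vanish at both. Hence $\nabla^2z=\kappa\nabla^2\bar y$ there, with a smooth function $\kappa$.

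Taking the curl of each row gives $\nabla^2\bar y\,\nabla^\perp\kappa=0$, so $\kappa$ is constant. Taking traces gives $2\bar y-y_d=\kappa\bar ue_1$ on the disc, and hence in $\Omega$ by analyticity. Consequently, if $y_d-2\bar y$ is not a multiple of $e_1$, then (S) holds and Theorem 3.2 applies.

Now let $y_d-2\bar y=\lambda\bar ue_1=-\lambda\Delta\bar y$. By (7.1),

$$
\bar u\,f_h'(\bar u)=\|E\bar y\|^2+\lambda\|\nabla E\bar y\|^2 .
$$

Along a regular sequence, (3.1) and Lemma 7.1 give $\|E\bar y\|\asymp h^2$ and $\|\nabla E\bar y\|\asymp h$. The modulus of the right-hand side is therefore of exact order $h^2$ if $\lambda\neq0$, and of exact order $h^4$ if $\lambda=0$.

Near $\bar u$, the function $f_h$ is quadratic with second derivative $\|Ry_1\|^2+\alpha\asymp1$, and the constraints are inactive for small $h$. Hence $|\bar u-\bar u^h|\asymp|f_h'(\bar u)|$. In particular, no regular sequence is exact. ∎

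*Remark 7.2.* Both exceptional cases of Theorem 3.6 occur. The construction for Theorem 3.5 gives order two. For order four, take $\alpha<\|y_1\|^2$, $\bar u=\beta/(\|y_1\|^2-\alpha)$, $y_d=2\bar uy_1$ and sufficiently wide bounds.
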